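# The Best Asymptotic Noise Gain of Stable, Tame, Finite-dimensional Learning Controllers Equals the Cold-start Gain

Claude

*Autonomous unpublished manuscript*

**Summary**

Predictive controllers that learn a Gaussian process model online usually keep a bounded training set, and stability has been observed to conflict with model refinement. We determine the exact worst-case price of this conflict. An unknown nonlinear autoregressive plant is regulated to a known set-point under small, adversarial noise of unknown level. The plant belongs to a family that is uniformly differentiable at the set-point, with bounded Jacobians.

We consider all controllers that are stable uniformly in their stored data and *tame*. Tame means that they store finitely many real numbers and process them by operations such as arithmetic, exponentials, comparisons, and minimization. The infimum of their asymptotic gains, measured against the eventual noise level, equals the optimal peak gain of the linearized family for a controller that starts without data. In this sense, unlimited operating time brings no improvement.

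Neither hypothesis can be dropped. In particular, for bounded convex kernel families with robustly stabilizing nominal controllers, one training set per amplitude octave gives stability and a gain that does not depend on the size of the family. In an example with $p$ outputs this gain is independent of $p$, while every stable tame controller has a gain exponential in $p$.

## 1 Introduction

The performance of model predictive control (MPC) is limited by its prediction model. Gaussian processes (GPs) [1] make it possible to improve this model during operation. As their cost grows with the number of data points, online implementations usually cap the training set and use rules for adding and removing points. The expectation is that, after a learning transient, the loop rejects noise nearly as well as if the plant were known.

Maiworm, Limon, and Findeisen [2] proposed such a scheme for output feedback MPC and studied its input-to-state stability (ISS) with respect to the prediction error. They accept a data point only if it does not increase the optimal cost. They observed that this test discards useful data, and described stability and model refinement as conflicting objectives, especially for corrupted measurements. This raises the question whether better rules could remove the conflict.

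Stronger guarantees are available in related settings. Bold et al [3] proved exponential stability of MPC with kernel models fitted to sufficiently dense data. Köhler [4] bounded the cumulative error of an adaptive MPC scheme linearly in the noise energy. For linear plants, Miller and Shahab [5] obtained exponential stability and a bounded noise gain, uniformly in the initial estimate. These results do not say that online learning eventually lowers the peak response to noise. Sokolov [6] obtained asymptotic near-optimality for linear plants, but relative to a noise bound valid for all time. Such a bound is spoiled by a single outlier.

On the negative side, adaptive loops without excitation are known to burst [7]. Closest to our work, Tsakalis [8] derived worst-case lower bounds for a wide class of parameter estimators, which small perturbations cause to drift. Other results concern the first encounter with an unknown plant. Chen and Hazan [9] showed that its cost can be exponential in the dimension. Ho [10] found the exact minimax peak for a scalar plant with a known noise bound, and showed that the identification spike need occur only once.

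We show that, when the eventual noise level is unknown, a stable tame controller can be made to pay the full price of the first encounter infinitely often. For plant families that are uniformly differentiable at a known set-point, with bounded Jacobians, the main contributions are:

- **A lower bound.** The worst-case asymptotic gain of every stable tame controller is at least the cold-start gain of the linearized family (Theorem 1). No estimator structure is assumed. Probing, switching, and exact real arithmetic are allowed.
- **Exactness.** Every larger gain is attained, for small noise, by an exponentially stable tame controller (Theorem 2).
- **A way around the bound.** For bounded convex kernel families with robust nominal controllers, a GP-MPC scheme with one training set per amplitude octave is stable. Its gain depends only on the constants of the nominal designs and a growth bound on the plants (Theorem 3).
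- **Separations.** The gap between Theorems 1 and 3 can be exponential. A scalar example shows that stability has a price even with unlimited memory (Propositions 1 and 2).

Section 2 formulates the problem. Section 3 discusses GPs and tame controllers. Section 4 contains the main results, Section 5 the examples, and Section 6 concludes.

*Notation.* Outputs, inputs, and noise carry the Euclidean norm. For a pair $z=(y,u)$ we fix either $\|z\|=\max\{\|y\|,\|u\|\}$ or $\|z\|^2=\|y\|^2+\|u\|^2$. The norm of a tuple of pairs is the largest norm of its entries, and matrices carry the induced norm. For a sequence we write $\|z\|_{\rm a}=\limsup_k\|z_k\|$. A *word* is a finite sequence of outputs $\mathbf y=(y_1,\dots,y_\ell)$, and $|\mathbf y|=\max_j\|y_j\|$.

## 2 Problem Formulation

We consider the nonlinear autoregressive system with exogenous input
$$
y_{k+1}=f(w_k)+\epsilon_k,\qquad w_k=(z_k,\dots,z_{k-m}),\qquad z_k=(y_k,u_k), \tag{1}
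$$
with $y_k\in\mathbb R^p$, $u_k\in\mathbb R^{n_u}$, and $m\ge0$. The state $x_k$ is the regressor $w_k$ without $u_k$. We write $w_k=(x_k,u_k)$ and $\|x\|=\|(x,0)\|$. The set-point is the origin, and $f$ is an unknown member of a known family $\mathcal F$.

**Assumption 1.** For every $f\in\mathcal F$ we have $f(0)=0$, and there is a matrix $\theta_f$ with $\|\theta_f\|\le L$ such that
$$
\sup_{f\in\mathcal F}\|f(w)-\theta_fw\|=o(\|w\|)\quad\text{as } w\to0 .
$$
We write $\Theta=\{\theta_f:f\in\mathcal F\}$.

A *controller* is a map $\pi$ from words to inputs, with $u_k=\pi(y_1,\dots,y_k)$. The loop starts at rest, that is, $z_k=0$ for $k\le0$. Each controller comes with an operating range $\bar\epsilon>0$, which may be as small as its designer wishes. A trajectory is *admissible* if $\sup_k\|\epsilon_k\|\le\bar\epsilon$.

**Definition 1 (Stability).** A controller is *stable* if for every $\rho>0$ there are $\sigma>0$ and $T\in\mathbb N$ with the following property. For every $f\in\mathcal F$, every admissible trajectory, and every $t\ge0$,
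$$
\max_{t-T\le k\le t}\|w_k\|\le\sigma\ \text{ and }\ \sup_{k\ge t}\|\epsilon_k\|\le\sigma
\quad\Longrightarrow\quad \sup_{k\ge t}\|w_k\|\le\rho .
$$

Thus a loop that has settled stays near the set-point under small noise, whatever it has stored. This follows from any ISS estimate from $\epsilon$ to $w$ that can be restarted at every time with the same comparison functions. For small $\bar\epsilon$, a stable controller also satisfies any constraints that contain the set-point in their interior.

**Definition 2 (Asymptotic gain).** A controller has *asymptotic gain* $\Gamma$ if
$$
\|z\|_{\rm a}\le\Gamma\|\epsilon\|_{\rm a}
$$
for every $f\in\mathcal F$ and every admissible trajectory.

This is the linear form of the asymptotic gain of ISS theory [11]. It forgives the controller any finite learning transient. In return, the controller must recover from finitely many outliers.

**Definition 3 (Cold-start gain).** The *cold-start gain* $\Gamma_0(\Theta)\in[1,\infty]$ is the infimum of all $\Gamma$ for which some controller achieves
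$$
\sup_k\|z_k\|\le\Gamma\sup_k\|\epsilon_k\|
$$
for all linear plants $y_{k+1}=\theta w_k+\epsilon_k$, $\theta\in\Theta$, and all bounded noise sequences.

Here the controller may have unlimited memory, but the whole learning transient counts.

A controller and a word of length $\ell$ determine $z_1,\dots,z_\ell$. The noise level that $\theta$ needs to explain the word is
$$
e_\theta(\mathbf y)=\max_{0\le j<\ell}\|y_{j+1}-\theta w_j\| .
$$
Every word can be continued with zero noise. The requirement in Definition 3 is therefore equivalent to
$$
\|z_\ell\|\le\Gamma e_\theta(\mathbf y)\qquad\text{for all words }\mathbf y\text{ and all }\theta\in\Theta. \tag{2}
$$

## 3 Gaussian Processes

We first identify the property of bounded training sets that is responsible for the lower bound. We then give the update rule used to get around it.

### 3.1 Basics

For a prior mean $\mu$, a covariance function $\mathsf k$, and training regressors $w_1,\dots,w_M$, the GP posterior mean has the form
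$$
\mu(w)+\sum_{i=1}^M\alpha_i\,\mathsf k(w,w_i), \tag{3}
$$
where the coefficients solve a linear system [1]. We use one GP per output. Let $\mathcal H$ be the product of the $p$ reproducing kernel Hilbert spaces.

Suppose that $\mu$ is differentiable and $\mathsf k$ is twice continuously differentiable. Then $w\mapsto\mathsf k(\cdot,w)$ is differentiable [12, Section 4.3]. Hence every bounded subset of $\mu+\mathcal H$ whose members vanish at the origin satisfies Assumption 1.

### 3.2 Bounded Training Sets and Tame Controllers

A set is *definable* if it is described by a finite formula built from:

- real constants, $+$, $\times$, $<$, and $\exp$;
- restrictions of real analytic functions to compact boxes;
- logical connectives and quantifiers over real variables.

A map is definable if its graph is. We use one fact about these sets. They form an o-minimal structure [13, 14], and therefore have the following uniform finiteness property [15, Chapter 3].

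**Fact 1.** For every definable $\mathcal S\subseteq\mathbb R^N\times\mathbb R$ there is $d\in\mathbb N$ such that each fiber $\{r:(\zeta,r)\in\mathcal S\}$ is a union of at most $d$ points and intervals.

**Definition 4 (Tame controller).** A controller is *tame* if it has a realization
$$
\xi_k=\varphi(\xi_{k-1},y_k,v_k),\qquad u_k=\kappa(\xi_k),
$$
with a finite-dimensional state $\xi_k$ and definable maps $\varphi,\kappa$. Here $(v_k)$ is any fixed sequence in a finite-dimensional space, such as a clock or a dither signal.

**Remark 1 (Scope).** Compositions, case distinctions, matrix inverses, Cholesky factors, and lexicographically smallest minimizers preserve definability. The model (3) is definable for a constant prior mean and the squared exponential covariance function. Hence the scheme of [2] is tame for every finite $M$, provided that its costs, constraints, and tie-breaking are definable. It remains so under any definable change of the inclusion, deletion, or acceptance rule, and with online maximization of the marginal likelihood. The usual gradient, least-squares, and finite multiple-model controllers are tame as well.

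### 3.3 Evolving Gaussian Processes with a Relative Threshold

The following assumption is needed only for the scheme of Section 4.3.

**Assumption 2.** The family $\mathcal F$ is a nonempty closed convex subset of $\mu+\mathcal H$. There are constants $B,L_{\mathsf k}>0$ and $L_f\ge1$ such that, for all $g,g'\in\mathcal F$ and all $w$,
$$
\|g-\mu\|_{\mathcal H}\le B,\qquad \|g(w)\|\le L_f\|w\|,\qquad
\|g(w)-g'(w)\|\le L_{\mathsf k}\|w\|\,\|g-g'\|_{\mathcal H}.
$$

Fix $\eta\in(0,1]$ and let $M=\lceil(2L_{\mathsf k}B/\eta)^2\rceil$. For a training set $\mathcal D$, put
$$
\mathcal F(\mathcal D)=\Big\{g\in\mathcal F:\ \|y-g(w)\|\le\tfrac\eta2\|w\|\ \text{ for all }(w,y)\in\mathcal D\Big\}.
$$
The model $g_{\mathcal D}$ is the element of $\mathcal F(\mathcal D)$ closest to $\mu$. It is the counterpart of (3) for bounded noise and prior constraints.

**Rule 1 (Training set update).** A data point $(w,y)$ is a *miss* if $\|y-g_{\mathcal D}(w)\|>\eta\|w\|$. Every miss is added to $\mathcal D$. If afterwards $\mathcal F(\mathcal D)=\emptyset$ or $|\mathcal D|>M$, then $\mathcal D$ is emptied.

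The next lemma is a version of the classical margin argument [16].

**Lemma 1.** Let Assumption 2 hold. Apply Rule 1 to a sequence of points that all satisfy $\|y-f(w)\|\le\frac\eta2\|w\|$ for one $f\in\mathcal F$. From any initial training set that Rule 1 can produce, there are at most $2M+1$ misses.

*Proof.* The set is emptied at the latest by miss number $M+1$. From then on $f$ is consistent with every added point, so all models lie within distance $B$ of $\mu$.

Consider a further miss $(w,y)$, and let $g$ and $g'$ be the models before and after adding it. Then $\|g'(w)-g(w)\|>\frac\eta2\|w\|$, so $\|g'-g\|_{\mathcal H}>\eta/(2L_{\mathsf k})$. Since $g$ is the projection of $\mu$ onto a convex set containing $g'$,
$$
\|g'-\mu\|_{\mathcal H}^2\ge\|g-\mu\|_{\mathcal H}^2+\|g'-g\|_{\mathcal H}^2 .
$$
Hence at most $M$ points are added, and the set is not emptied again. ∎

## 4 Stability and Asymptotic Gain of Learning-based Output Feedback Control

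We first establish the lower bound and then show that it is exact. Afterwards we present a predictive controller whose memory is allowed to grow.

### 4.1 Lower Bound

Fix a controller. A *history* is the word of outputs observed up to some time. Every history can be attributed to every plant $f$, with noise $\epsilon^f_k=y_{k+1}-f(w_k)$. An *$(f,r)$-extension* appends outputs for which $\|\epsilon^f_k\|\le r$.

Given $\Gamma'$, a history is *$(f,r)$-locked* if, along each of its $(f,r)$-extensions, all new pairs satisfy $\|z_k\|\le\Gamma'r$. This property is preserved by $(f,r)$-extensions. The next lemma adapts the locking sequences of Blum and Blum [17] from inductive inference.

**Lemma 2 (Locking).** Let the controller have asymptotic gain $\Gamma<\Gamma'$, and let $\mathcal R\subset(0,\bar\epsilon]$ be finite and nonempty. Every history that is admissible for $f$ has an $(f,\max\mathcal R)$-extension that is $(f,r)$-locked for all $r\in\mathcal R$.

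*Proof.* Suppose that no $(f,r)$-extension is $(f,r)$-locked. Then we can extend repeatedly, each time producing a new pair with $\|z_k\|>\Gamma'r$. The resulting trajectory is admissible and has $\|\epsilon\|_{\rm a}\le r$ and $\|z\|_{\rm a}\ge\Gamma'r$, a contradiction. Now apply this to the elements of $\mathcal R$ in decreasing order. ∎

**Theorem 1 (Lower bound).** Let Assumption 1 hold. If a stable tame controller has asymptotic gain $\Gamma$, then $\Gamma\ge\Gamma_0(\Theta)$.

*Proof.* We construct one history that locks the controller to different plants at different amplitudes. Tameness then forces it to serve all these plants at a single amplitude. By rescaling and compactness we obtain a controller that satisfies (2).

*Step 1: Finite tests.* Fix $\delta\in(0,1]$ and put $\Gamma'=\Gamma+\delta$. Fix plants $f_1,\dots,f_K\in\mathcal F$ with Jacobians $\theta_1,\dots,\theta_K$, and a finite prefix-closed set $\mathcal Y$ of nonempty words.

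Let $\psi$ be a map from $\mathcal Y$ to inputs. For a word $\mathbf y\in\mathcal Y$ of length $\ell$, we mark with a bar the signals that $\psi$ and $\mathbf y$ generate from rest, and we compute $e_\theta(\mathbf y)$ from them. We say that $\psi$ *passes the test for $\theta$* if
$$
\|\bar z_\ell\|\le(\Gamma+\delta)\big(e_\theta(\mathbf y)+2\delta\big) \tag{4}
$$
for all $\mathbf y\in\mathcal Y$.

Let $\Lambda=(\Gamma+1)(L+3)$ and $b=1+|\mathbf y|$. If $\|\bar z_j\|\le\Lambda^{\ell-1}b$ for all $j<\ell$, then $e_\theta(\mathbf y)+2\delta\le(L+3)\Lambda^{\ell-1}b$. By induction, if (4) holds for the proper prefixes of $\mathbf y$, then
$$
\|\bar z_j\|\le\Lambda^jb\quad(1\le j<\ell),\qquad e_\theta(\mathbf y)+2\delta\le\Lambda^\ell b. \tag{5}
$$
If (4) also holds for $\mathbf y$, then $\|\bar z_\ell\|\le\Lambda^\ell b$. Let $R\ge3$ be the maximum of $\Lambda^\ell b$ over $\mathcal Y$.

*Step 2: Tameness.* For a history $H$ ending at time $t$ and an amplitude $r>0$, define
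$$
\psi_{H,r}(\mathbf y)=r^{-1}\pi(H,ry_1,\dots,ry_\ell),\qquad
\mathcal S_a(H)=\{r>0:\psi_{H,r}\text{ passes the test for }\theta_a\}.
$$
The finitely many values of $\psi_{H,r}$ are definable functions of $r$ and of $\zeta=(\xi_t,v_{t+1},\dots,v_{t+\ell_{\max}})$, where $\ell_{\max}$ is the largest length in $\mathcal Y$. By Fact 1 there is $d$, independent of $H$, such that every $\mathcal S_a(H)$ has at most $2d$ boundary points.

Put $n=K(2dK+1)$, and let $a_1,\dots,a_n$ run cyclically through $1,\dots,K$.

*Step 3: One history with $n$ amplitudes.* Choose $r_0>0$ such that $\delta r_0\le\bar\epsilon$ and, for all $f\in\mathcal F$,
$$
\|f(w)-\theta_fw\|\le\frac{\delta\|w\|}{2(R+1)}\qquad\text{whenever }\|w\|\le(R+1)r_0. \tag{6}
$$
In this range $\|f(w)\|\le(L+1)\|w\|$. Given $r_i$, let $\rho_i=\delta r_i/(4L+4)$, and let $\sigma_i,T_i$ be the constants of Definition 1 for $\rho_i$. Choose $r_{i+1}>0$ with
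$$
Rr_{i+1}\le\min\{\sigma_i,\ \delta r_i/2\}.
$$

Starting from the empty history, we perform stages $i=1,\dots,n$. In stage $i$ we apply Lemma 2 to the plant $f_{a_i}$ and the levels
$$
l\delta r_i,\qquad l=1,\dots,\lfloor R/\delta\rfloor .
$$
We then continue with $f_{a_i}$ and zero noise until the last $T_i+1$ regressors have norm at most $\min\{\sigma_i,\rho_i\}$. This happens in finite time by Definition 2.

We claim that, during stage $i$,
$$
\|\epsilon_k^f\|\le\delta r_{i-1}\qquad\text{for every }f\in\mathcal F. \tag{7}
$$
By induction, the history at the start of the stage is admissible for every plant, and its last $T_{i-1}+1$ regressors have norm at most $\sigma_{i-1}$. During the stage, the noise of $f_{a_i}$ is at most $Rr_i\le\min\{\sigma_{i-1},\bar\epsilon\}$. Stability, applied to the continuation with zero noise, gives $\|w_k\|\le\rho_{i-1}$ throughout the stage. Therefore
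$$
\|\epsilon^f_k\|\le Rr_i+2(L+1)\rho_{i-1}\le\delta r_{i-1},
$$
which proves (7).

By (7), no later stage exceeds the lowest level of an earlier stage. All locks therefore persist in the final history $H$. If $t$ is its end time, then $\|w_t\|\le\rho_n$.

*Step 4: $r_i\in\mathcal S_{a_i}(H)$ for every $i$.* Write $r=r_i$, $f=f_{a_i}$, and $\theta=\theta_{a_i}$. We prove (4) for $\psi_{H,r}$ by induction on the length $\ell$ of $\mathbf y$.

Append $r\mathbf y$ to $H$. For $0\le j<\ell$, the actual regressor is $w_{t+j}=r\bar w_j+o_j$, where $o_j$ consists of the entries left over from $w_t$. We have $\|o_j\|\le\rho_i$, and $\|\bar w_j\|\le R$ by (5). Thus (6) gives
$$
\|\epsilon^f_{t+j}\|\le r\,e_\theta(\mathbf y)+L\rho_i+\tfrac12\delta r\le r\big(e_\theta(\mathbf y)+\delta\big).
$$
Choose an integer $l$ with $e_\theta(\mathbf y)+\delta\le l\delta\le e_\theta(\mathbf y)+2\delta$. By (5), $l\delta\le R$, so $H$ is $(f,l\delta r)$-locked. Hence
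$$
r\|\bar z_\ell\|=\|z_{t+\ell}\|\le\Gamma'l\delta r,
$$
which implies (4).

*Step 5: A common amplitude.* Split $r_1>\dots>r_n$ into $2dK+1$ blocks of $K$ consecutive numbers. The blocks span disjoint closed intervals. The sets $\mathcal S_1(H),\dots,\mathcal S_K(H)$ have at most $2dK$ boundary points in total, so one of these intervals contains none.

By Step 4, every $\mathcal S_a(H)$ meets this interval, and therefore contains it. For any $r$ in it, $\psi_{H,r}$ passes the tests for all of $\theta_1,\dots,\theta_K$.

*Step 6: Compactness.* Extend this map by the zero input outside $\mathcal Y$. By Step 1 it belongs to
$$
\mathcal P=\prod_{\mathbf y}\big\{u:\ \|(y_\ell,u)\|\le\Lambda^\ell(1+|\mathbf y|)\big\},
$$
where the product runs over all nonempty words. This space is compact by Tychonoff's theorem, and it does not depend on $\delta$, $\mathcal Y$, or the chosen plants.

For each triple $(\delta,\mathbf y,\theta)$, inequality (4) defines a closed subset of $\mathcal P$, which shrinks as $\delta$ decreases. Steps 1–5 show that any finitely many of these subsets intersect. Hence all of them have a common element. Letting $\delta\to0$ shows that this element satisfies (2), so $\Gamma_0(\Theta)\le\Gamma$. ∎

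**Remark 2 (Mechanism and limits).** The controller cannot know which amplitude will turn out to be the lasting noise level. Larger events may have been outliers, and smaller ones may have been noise. It would need a separate belief for each amplitude, and a tame controller can hold only boundedly many. O-minimality was used in a related way, to bound the capacity of neural networks, by Macintyre and Sontag [18].

Theorem 1 concerns worst-case peaks. The resulting bursts may be rare and, for a large controller, may occur only at very small amplitudes. We make no claim about average costs or random noise.

### 4.2 Matching Upper Bound

**Theorem 2 (Attainability).** Let Assumption 1 hold and let $\Gamma>\Gamma_0(\Theta)$. There are a tame controller and constants $\bar\epsilon,c>0$, $\lambda\in(0,1)$ such that, for every $f\in\mathcal F$, every admissible trajectory, and all $k\ge t\ge0$,
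$$
\|w_k\|\le\max\Big\{c\lambda^{k-t}\|x_t\|,\ \Gamma\max_{t\le j<k}\lambda^{k-1-j}\|\epsilon_j\|\Big\}. \tag{8}
$$
In particular, the controller is stable and has asymptotic gain $\Gamma$.

*Proof.* We summarize a nearly optimal cold-start controller by one residual bound per candidate model, in the spirit of the information states of minimax adaptive control [19, 20]. We then quantize and discount this summary, and absorb the errors by a small-gain argument.

*Step 1: The summary.* Choose $\Gamma_0<\Gamma_1'<\Gamma_1<\Gamma$ and a controller $\pi$ that satisfies (2) with $\Gamma_1'$. Choose $C_0\ge1$ with $\Gamma_1'(1+L/C_0)\le\Gamma_1$. Let $\nu\in(0,\frac14]$, to be fixed below, and let $\theta_1,\dots,\theta_K\in\Theta$ be a $\nu$-net of $\Theta$.

Start from any state $x_0$ and take any word of length $\ell\ge0$. Apply $u_0=0$ and $u_j=\pi(y_1,\dots,y_j)$. Define $h\in\mathbb R^K$ by
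$$
h^a=\max\Big\{C_0\|x_0\|,\ \max_{0\le j<\ell}\|y_{j+1}-\theta_aw_j\|\Big\}.
$$
The regressors differ from those generated from rest by at most $\|x_0\|$. By (2), for $1\le j\le\ell$ and every $a$,
$$
\|z_j\|\le\Gamma_1'(h^a+L\|x_0\|)\le\Gamma_1h^a .
$$
The entries of $w_0$ have norm at most $\|x_0\|\le\Gamma_1h^a$. Hence $\|w_\ell\|\le\Gamma_1\min_ah^a$.

Let $\mathcal W$ be the set of all positive multiples of the pairs $(x_\ell,h)$ obtained in this way. Write $S(x,u,y)$ for the state that follows $x$ under input $u$ and next output $y$. Then:

- **(W1)** $(x,C_0\|x\|\mathbf 1)\in\mathcal W$ for every $x$.
- **(W2)** Every $(x,h)\in\mathcal W$ has an input $u$ with $\|(x,u)\|\le\Gamma_1\min_ah^a$ such that, for every $y$,
$$
\Big(S(x,u,y),\ \big(\max\{h^a,\|y-\theta_a(x,u)\|\}\big)_a\Big)\in\mathcal W. \tag{9}
$$

A positive multiple of the pair admits the same multiple of $u$.

Put $C_1=1+2L\Gamma_1$. The set of pairs in $\mathcal W$ with $\min_ah^a=1$ and $\max_ah^a\le C_1$ is bounded. Choose in it a finite $\nu$-net $\mathcal Z$ for the norm $\max\{\|x\|,\|h\|_\infty\}$. Fix an input from (W2) for each element of $\mathcal Z$.

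*Step 2: The controller.* It stores $x_k$ and a pair $(x_k',h_k)\in\mathcal W$, initially zero. With $s_k=\min_ah^a_k$, it proceeds as follows.

1. Select the first element of $\mathcal Z$ within distance $\nu$ of $(x'_k,h_k)/s_k$. Multiply this element and its input by $(1-2\nu)s_k$ to obtain $(\tilde x_k,\tilde h_k)$ and $u_k$. If $s_k=0$, set all three to zero.
2. Apply $u_k$ and measure $y_{k+1}$. Compute $(x'_{k+1},h_{k+1})$ from $(\tilde x_k,\tilde h_k)$ by (9).
3. If $\min_ah^a_{k+1}>C_0\|x_{k+1}\|$, reset the pair to $(x_{k+1},C_0\|x_{k+1}\|\mathbf 1)$.

By (W1) and (W2), the pair stays in $\mathcal W$. The new residuals of any two candidates differ by at most $2L\Gamma_1\min_a\tilde h_k^a$. By induction,
$$
\max_ah_k^a\le C_1s_k,\qquad s_k\le C_0\|x_k\|. \tag{10}
$$
The selection in item 1 is therefore always possible. All operations are definable, so the controller is tame.

*Step 3: The closed loop.* Item 1 gives $\|\tilde x_k-x'_k\|\le(1+2\Gamma_1)\nu s_k$. Each such discrepancy is shifted out of the state after $m+1$ steps, and a reset removes all earlier ones. Without a reset, $s_{k+1}\ge s_k/2$. With $c_1=2^{m+1}(1+2\Gamma_1)$ we obtain
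$$
\|\tilde x_k-x_k\|\le c_1\nu s_k,\qquad \|w_k\|\le(\Gamma_1+c_1\nu)s_k. \tag{11}
$$

Put $c_2=2(\Gamma_1+c_1)+Lc_1$. Neither $c_1$ nor $c_2$ depends on $\nu$. Fix $\nu$ so small that
$$
\beta:=1-(1+c_2)\nu>0,\qquad \Gamma_1+c_1\nu\le\beta\Gamma .
$$
Choose $\bar\epsilon$ such that $\|f(w)-\theta_fw\|\le\nu\|w\|$ for all $f\in\mathcal F$ and $\|w\|\le\Gamma\bar\epsilon$.

Let $f$ be the true plant, and choose $a$ with $\|\theta_a-\theta_f\|\le\nu$. Whenever $\|w_k\|\le\Gamma\bar\epsilon$, we have
$$
\|y_{k+1}-\theta_a(\tilde x_k,u_k)\|\le\|\epsilon_k\|+2\nu\|w_k\|+Lc_1\nu s_k\le\|\epsilon_k\|+c_2\nu h^a_k .
$$
Moreover, $\tilde h^a_k\le(1-2\nu)(1+\nu)h^a_k\le(1-\nu)h^a_k$, and a reset only lowers $h^a$. Therefore
$$
h^a_{k+1}\le\max\{(1-\nu)h^a_k,\ \|\epsilon_k\|+c_2\nu h^a_k\}\le\max\{(1-\nu)h^a_k,\ \|\epsilon_k\|/\beta\}. \tag{12}
$$
For the last inequality, note that the second term can dominate only if $h_k^a\le\|\epsilon_k\|/\beta$.

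By induction, (11) and (12) give $h^a_k\le\bar\epsilon/\beta$ and $\|w_k\|\le\Gamma\bar\epsilon$ for all $k$. Hence (12) always holds. Iterating it and using (10) and (11) yields (8) with $\lambda=1-\nu$ and $c=\Gamma C_0C_1$. ∎

**Corollary 1 (Exact value).** Under Assumption 1,
$$
\inf\{\Gamma:\ \text{some stable tame controller has asymptotic gain }\Gamma\}=\Gamma_0(\Theta),
$$
where $\inf\emptyset=\infty$.

By (8) with $t=0$, the controller of Theorem 2 has its gain from the first time step on. Within the stable tame class, the best guarantee after arbitrarily long learning is thus the same as the best guarantee from the start.

### 4.3 Predictive Control with One Training Set per Octave

Maiworm et al [2] suggested several regional GPs as a remedy for lost information. The proof of Theorem 1 indicates which regions to use, namely the shells
$$
\mathcal X_j=\{x:\ 2^{-j-1}<\|x\|\le2^{-j}\},\qquad j\in\mathbb Z .
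$$
Let $\kappa_{\rm MPC}(x|g)$ be a nominal control law for a fixed model $g$. We only need its robustness to proportional prediction errors.

**Assumption 3.** There are $c\ge1$, $\lambda_0\in(0,1)$, $\eta\in(0,1]$, and $\bar\rho>0$ such that the following holds for every $g\in\mathcal F$. If $\|x_t\|\le\bar\rho$, the law $\kappa_{\rm MPC}(\cdot|g)$ is applied from time $t$ on, and $\|y_{j+1}-g(w_j)\|\le\eta\|w_j\|$ for $t\le j<k$, then
$$
\|w_k\|\le c\lambda_0^{k-t}\|x_t\| .
$$

This is the exponential form of inherent robustness; compare [2, 3]. For instance, suppose that the square root $W$ of the MPC value function satisfies, uniformly in $g$,
$$
\|w_k\|\le W(x_k)\le c\|x_k\|,\qquad W(x_{k+1})\le\lambda_1W(x_k)+c_W\|y_{k+1}-g(w_k)\|
$$
with $\lambda_1<1$. Then any $\eta\in(0,1]$ with $\lambda_0=\lambda_1+c_W\eta<1$ is suitable.

**Algorithm 1.** Put $C=2cL_f$. Maintain one *global* training set and one for each shell, all initially empty. Operate in episodes $i=0,1,\dots$ with starting times $t_i$, where $t_0=0$.

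1. If $i$ is even and $x_{t_i}\ne0$, select the training set $\mathcal D$ of the shell containing $x_{t_i}$. Otherwise select the global one.
2. Apply $\kappa_{\rm MPC}(\cdot|g_{\mathcal D})$, and update only the selected set by Rule 1.
3. Let $t_{i+1}$ be the first time $k>t_i$ at which $(w_{k-1},y_k)$ is a miss or $\|x_k\|\le\|x_{t_i}\|/(2C)$.

**Theorem 3 (Stable learning with growing memory).** Let Assumptions 2 and 3 hold. For a sufficiently small $\bar\epsilon$, Algorithm 1 is stable and has asymptotic gain
$$
\Gamma=64\,c^4L_f^3/\eta .
$$
It stores at most $M$ points per visited shell and $M$ further points.

The gain involves neither $B$, nor $L_{\mathsf k}$, nor the dimensions, except through $c$, $L_f$, and $\eta$.

*Proof.* We first estimate a single episode. The global training set then gives stability, and the regional ones give the gain. The division into periods of small and large relative noise follows Miller and Shahab [5].

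Let $a_i=\|x_{t_i}\|$, let $d_i$ be the largest noise norm in episode $i$, and put $D=4C/\eta$. Suppose $a_i\le\bar\rho$. By Assumption 3, $\|w_k\|\le ca_i$ during the episode, and its length is bounded by a constant $T$. Furthermore $a_{i+1}\le cL_fa_i+d_i$, so
$$
a_{i+1}\le C\max\{a_i,Dd_i\}\ \text{ always},\qquad a_{i+1}\le\frac{a_i}{2C}\ \text{ if there is no miss}. \tag{13}
$$
Call the episode *clean* if $Dd_i\le a_i$. During any episode $\|w_k\|\ge a_i/(2C)$. In a clean episode, therefore, $\|\epsilon_k\|\le\frac\eta2\|w_k\|$.

*Stability.* Among $l$ consecutive clean episodes, at least $\lfloor l/2\rfloor$ use the global set. By Lemma 1, at most $2M+1$ of these have a miss. By (13), the growth over the $l$ episodes is at most
$$
C^l(2C^2)^{2M+1-\lfloor l/2\rfloor}\le G:=C(2C^2)^{2M+1}.
$$
An episode that is not clean ends with $a_{i+1}\le CDd_i$. Consequently
$$
a_{i'}\le G\max\Big\{a_i,\ CD\sup_{k\ge t_i}\|\epsilon_k\|\Big\}\qquad(i'\ge i). \tag{14}
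$$
With $\bar\epsilon=\bar\rho/(GCD)$, induction from $a_0=0$ shows that $a_i\le\bar\rho$ for all $i$, as was supposed.

Now assume the premise of Definition 1. Some episode starts in $[t-T,t]$, with $a_i\le\sigma$. By (1), the noise from then on is at most $(1+L_f)\sigma$. Hence (14) gives $\|w_k\|\le cGCD(1+L_f)\sigma$ for all $k\ge t$, which proves stability.

*Gain.* Let $r>\|\epsilon\|_{\rm a}$, so that $d_i\le r$ for all large $i$. Only finitely many shells have their inner radius in $(Dr,\bar\rho]$. All late episodes that use their training sets are clean. By Lemma 1, these sets have finitely many misses in total.

A late even episode with $a_i>2Dr$ therefore has no miss. By (13), for all large even $i$,
$$
a_{i+1}\le\max\{a_i/(2C),\ 2CDr\},\qquad a_{i+2}\le\max\{a_i/2,\ 2C^2Dr\}.
$$
Thus $\limsup_ia_i\le2C^2Dr$, and
$$
\|z\|_{\rm a}\le2cC^2Dr=64c^4L_f^3r/\eta .
$$
Letting $r\downarrow\|\epsilon\|_{\rm a}$ completes the proof. ∎

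**Remark 3 (Finite resolution).** If all shells with $j>J$ share one training set, the memory is bounded and grows linearly with $J$. The same proof gives stability and
$$
\|z\|_{\rm a}\le\Gamma\max\{\|\epsilon\|_{\rm a},2^{-J}\}.
$$
For a tame implementation with $\Gamma<\Gamma_0(\Theta)$, Theorem 1 shows that such a floor cannot be removed.

## 5 Examples

In this section $m=0$, $\|z\|=\max\{\|y\|,\|u\|\}$, and $\Delta>1$. In both examples a controller that knows the plant achieves gain $1$.

### 5.1 The Price of Bounded Memory

Let $y,u\in\mathbb R^p$, with prior mean $\mu(y,u)=\Delta u$ and covariance function $\exp(-\|y-y'\|^2/2)$. Consider
$$
\mathcal F=\big\{\Delta u+\phi(y):\ \|\phi\|_{\mathcal H}\le\Delta\sqrt p,\ \ \|\phi(y)\|\le\Delta\|y\|\text{ for all }y\big\}.
$$

**Proposition 1.** For this family, every stable tame controller has asymptotic gain at least $\Delta^p$. Algorithm 1 is stable and has asymptotic gain $1024\Delta^3$, with $\lceil16\Delta^2p\rceil$ points per training set.

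*Proof.* Assumption 1 holds by Section 3.1. Assumption 2 holds with $L_f=2\Delta$ and $L_{\mathsf k}=1$, since $2-2e^{-\|y\|^2/2}\le\|y\|^2$. The one-step law $u=-\phi(y)/\Delta$ sets the predicted output to zero and has $\|u\|\le\|y\|$. Thus Assumption 3 holds with $c=1$ and $\eta=\lambda_0=\frac12$, and Theorem 3 gives the second claim.

The functions $y\mapsto y^{(i)}e^{-\|y\|^2/2}$, $i=1,\dots,p$, are orthonormal in the kernel space [12, Section 4.4]. Hence $\phi(y)=Aye^{-\|y\|^2/2}$ is allowed whenever $\|A\|\le\Delta$. So $\Theta$ contains all linear plants $Ay+\Delta u$ with $\|A\|\le\Delta$. By Theorem 1 it remains to show $\Gamma_0\ge\Delta^p$. We use a construction of the type in [9].

Fix a controller. Let $\epsilon_0=y_1=q_1$ be a unit vector, and let all later noise vanish. Suppose that orthonormal vectors $q_1,\dots,q_k$ are given, that $A$ has been defined on $q_1,\dots,q_{k-1}$, and that
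$$
y_k\in\operatorname{span}\{q_1,\dots,q_k\},\qquad \alpha_k:=\langle y_k,q_k\rangle\ge\Delta^{k-1}.
$$
The vector $b=A(y_k-\alpha_kq_k)+\Delta u_k$ is already determined, and $y_{k+1}=b+\alpha_kAq_k$.

If $k<p$, choose the next orthonormal vector $q_{k+1}$ such that $b\in\operatorname{span}\{q_1,\dots,q_{k+1}\}$ and $\langle b,q_{k+1}\rangle\ge0$. Set $Aq_k=\Delta q_{k+1}$. Then $\alpha_{k+1}\ge\Delta^k$.

If $k=p$, set $Aq_p=\pm\Delta q_1$ with $\langle b,Aq_p\rangle\ge0$. Then $\|A\|=\Delta$ and $\|y_{p+1}\|\ge\Delta^p$. ∎

### 5.2 The Price of Stability

Let $\mathcal F$ consist of the two scalar plants $f_\pm(y,u)=\pm\Delta y+\Delta u$.

**Proposition 2.** For this family there is a tame controller with asymptotic gain $1$. Every stable controller, tame or not, has asymptotic gain at least $1+\Delta/2$.

*Proof.* For the first claim, let $\bar\epsilon=1$ and apply $u_k=-s_ky_k$, where the sign $s_k\in\{\pm1\}$ is flipped whenever $|y_k|>1$. Once the sign is correct, $y_{k+1}=\epsilon_k$ and no further flip occurs. If the sign stays wrong, then $y$ is bounded and $y_{k+1}=\pm2\Delta y_k+\epsilon_k$. This gives $(2\Delta-1)\|y\|_{\rm a}\le\|\epsilon\|_{\rm a}$. In both cases $\|z\|_{\rm a}\le\|\epsilon\|_{\rm a}$.

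For the second claim, suppose that a stable controller has asymptotic gain $\Gamma<\Gamma'<1+\Delta/2$. Choose $q\in(1,2]$ with $(\Gamma'-1)q\le\Delta/2$. By stability from rest, there is $\rho>0$ such that every history with $f_-$-noise at most $4\rho$ is admissible for both plants. Let $\sigma\le\rho$ and $T$ be the constants of Definition 1 for $\rho$.

By Lemma 2, we lock the controller to $f_-$ at all levels $4\rho q^{-j}\ge\sigma$, $j\ge0$. We continue with $f_-$ and zero noise until the last $T+1$ regressors have norm at most $\sigma/(4\Delta)$. Next we append $y_t=\sigma/2$, which requires noise at most $\sigma$ for either plant. From then on we use $f_+$ without noise. Stability gives $|y_k|\le\rho$ for all $k\ge t$.

We show by induction that $|y_{k+1}|\ge\Delta|y_k|$ for $k\ge t$, which is a contradiction. The $f_-$-noise at step $j\ge t$ has size $2\Delta|y_j|$. By the induction hypothesis, all $f_-$-noise between the lock and time $k$ is therefore at most $2|y_k|\in[\sigma,2\rho]$.

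Choose a locked level $r\in[2|y_k|,2q|y_k|]$. Both outputs $f_-(w_k)\pm r$ give $(f_-,r)$-extensions, so
$$
|f_-(w_k)|\le(\Gamma'-1)r\le\Delta|y_k| .
$$
Hence $|y_{k+1}|=|f_-(w_k)+2\Delta y_k|\ge\Delta|y_k|$. ∎

## 6 Conclusion

We studied set-point regulation of uniformly differentiable plant families under small worst-case noise of unknown level. The best asymptotic gain of stable tame controllers is exactly the cold-start gain of the linearized family. In this setting, no definable rule for managing a bounded training set removes the conflict between stability and model refinement.

For bounded convex kernel families with robust nominal controllers, one training set per amplitude octave retains stability and can lower the gain exponentially. Proposition 2 shows that some price remains even with unlimited memory.

The exact optimal gain of stable controllers with unlimited memory remains open. So does the question of how often the bursts of Theorem 1 can be made to occur.
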